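\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\bw}{\mathbf w}
\newcommand{\ba}{\boldsymbol\alpha}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Gaussian Process Prediction under Gaussian Input Error:\\
The Improving Range and the Optimal Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian error in the inputs can lower the mean squared error (MSE) of kriging adjusted for location error. \citet{rt} gave a first-order criterion for this to happen at infinitesimal error variance, and left open the range of improving variances and the optimal variance. We determine both asymptotically, with sharp constants, when $n$ inputs fill a region in any dimension and the covariance is of Mat\'ern type. For a target outside a bounded region, the improving range ends at $\log n/(\omega_0^2\log\log n)$, where $\omega_0$ is an explicit spectral quantile. The optimal variance has order $1/\log n$, with a constant determined by an obstacle problem. For forecasting a long time series at horizon $d$, it is asymptotic to $\theta^*d^2/\log n$ with $\theta^*\approx5.156$, whatever the smoothness, lengthscale and observation noise. A fixed variance eventually improves prediction if and only if the target lies outside the region. For the one-dimensional exponential covariance, we also give an explicit improving range valid for every finite design.
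\end{abstract}

\section{Introduction}

Gaussian process (GP) models are a standard tool for prediction in space and time \citep{stein}. The input at which a response was measured is often known only up to a random error. For this situation, \citet{ck} derived the best linear unbiased predictor, called kriging adjusted for location error (KALE).

Several authors have studied the accuracy of prediction with noisy inputs. \citet{wang} let the design fill a bounded region. They found the limiting mean squared error (MSE) when the target is also perturbed, and bounded it by a positive constant when the target is exact. \citet{offen} expanded posterior moments for small input error. In nonparametric regression the same error structure is called Berkson error. There, \citet{meister} showed that under normal errors a bounded design identifies the regression function on the whole line. Logarithmic rates are typical of such Gaussian deconvolution problems \citep{fan}.

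\citet{cp} noticed that input error can \emph{reduce} the KALE MSE, and characterized this for one observation. \citet{rt} treated any finite design. They computed the derivative $-\Lambda$ of the MSE at zero input-error variance, and concluded that $\Lambda>0$ gives improvement on some unspecified interval $(0,\delta)$. They listed as open the improving range, the optimal variance, and necessary and sufficient conditions in terms of distances.

In this article, we answer these three questions for dense designs and covariances of Mat\'ern type. Theorem~\ref{thm:main} replaces the derivative at zero by sharp asymptotics of the MSE at variances of order $1/\log n$ and larger. It shows that at these variances the comparison with exact inputs depends on the position of the target, and not on the sign of $\Lambda$. For the exponential covariance, we bound $\delta$ from below uniformly over all finite designs, and we find the asymptotics of the largest admissible $\delta$. Finally, we compute the optimal variance explicitly for time-series forecasting.

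The proof extends the smoothed process to complex inputs. That analyticity permits extrapolation is the observation of \citet{meister}; our task is to find exactly which frequencies can be recovered at the target. Our lower bound adapts the use of H\"ormander's estimate on contact sets from Bergman kernel theory \citep{berman}. The obstacle problem is a variant of the one that describes Hele-Shaw flow \citep{rwn}.

\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $a_n\sim b_n$ for $a_n/b_n\to1$, and $L=\log n$. The letter $C$ denotes positive constants independent of $n$, and $Z$ is a standard normal vector. The Fourier transform is $\hat g(\omega)=\int e^{-\ii\omega\cdot x}g(x)\,dx$. For $z=x+\ii y\in\C^p$, put $\phi(z)=|y|^2$. The difference $\phi(z)-|z|^2/2$ is pluriharmonic. Let
\[
\cP=\{u:\ u\text{ is plurisubharmonic (psh) on }\C^p,\ u\le\phi\}.
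\]
The upper semicontinuous regularization $(\sup_k u_k)^*$ of any family in $\cP$ belongs to $\cP$.

\subsection{Gaussian processes with input error}

Let $f$ be a centered stationary GP on $\R^p$ with covariance $c(h)=\int e^{\ii\omega\cdot h}S(\omega)\,d\omega$, scaled so that $c(0)=1$. We observe
\[
Y_j=f(s_j+U_j)+\epsilon_j,\qquad U_j\sim N_p(\mathbf 0,t\mathbf I_p),\qquad j=1,\dots,n.
\]
Thus $t=\sigma_u^2$ is the input-error variance. The $\epsilon_j$ are centered with fixed variance $\eta\ge0$, and $f$ and all the errors are independent. Put $c_t(h)=\mathbb E\,c(h+\sqrt tZ)$. The observations have covariance matrix
\[
\mathbf K(t)=[c_{2t}(s_j-s_k)]_{j,k}+\lambda\mathbf I_n,\qquad \lambda=\eta+\int(1-e^{-t|\omega|^2})S(\omega)\,d\omega .
\]
By concavity in $t$, we have $\min(t,1)/C\le\lambda\le1+\eta$.

\subsection{Kriging adjusted for input error}

The target is $f(s^*)$. With $[\mathbf k(t)]_j=c_t(s_j-s^*)$, the KALE MSE is
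\begin{equation}\label{eq:mse}
M_n(t)=\min_{\bw\in\R^n}\{1-2\bw^\top\mathbf k(t)+\bw^\top\mathbf K(t)\bw\}.
\end{equation}
In all proofs of Sections~\ref{sec:main} and~\ref{sec:specific}, we translate so that $s^*=0$.

Let $H$ be the complex space $L^2(S(\omega)\,d\omega)$, with norm $\|\cdot\|$. For $z\in\C^p$ and $g\in H$, define
\[
F_z(\omega)=e^{-\ii\omega\cdot z-t|\omega|^2/2},\qquad
\cN(g)^2=\min_{\bw\in\C^n}\Bigl\{\Bigl\|g-\sum_jw_jF_{s_j}\Bigr\|^2+\lambda|\bw|^2\Bigr\}.
\]
Expanding the square gives $M_n(t)=\cN(1)^2$. The number $\cN(g)$ is the distance from $(g,\mathbf 0)$ to a subspace of $H\oplus\C^n$, so $\cN$ is a Hilbert seminorm with $\cN\le\|\cdot\|$. For $t>0$, the map $z\mapsto F_z\in H$ is entire and $|F_z|^2\le e^{|y|^2/t}$. Hence
\begin{equation}\label{eq:un}
u_n(z):=t\log\cN(F_z)^2\quad\text{belongs to }\cP .
\end{equation}

For lower bounds, put $\cB G(z)=\int F_z(\omega)G(\omega)\,d\omega$. Applying the Cauchy--Schwarz inequality to $\int G=\int(1-\sum_jw_jF_{s_j})G+\sum_jw_j\cB G(s_j)$ gives
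\begin{equation}\label{eq:dual}
\Bigl|\int G\Bigr|^2\le M_n(t)\Bigl\{\int\frac{|G|^2}{S}+\frac1\lambda\sum_j|\cB G(s_j)|^2\Bigr\},\qquad G\in L^2(1/S).
\end{equation}
If every $\cB G(s_j)$ vanishes, this also holds for $\lambda=0$ with the last term omitted.

\section{Main result}\label{sec:main}

The inputs may depend on $n$. We impose the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The spectral density $S$ is positive and continuous, and $|\omega|^{2\nu+p}S(\omega)\to A$ as $|\omega|\to\infty$, for some $\nu,A>0$.
\item The inputs lie in a closed set $D$ that is a union of congruent copies of one nondegenerate closed parallelepiped. We call these copies \emph{cells}; they may overlap.
\item For each cell $Q$, we have $\max_{x\in Q}\min_j|x-s_j|\le n^{-1/p+o(1)}$.
\end{enumerate}
Assumption (A1) holds for every Mat\'ern covariance. Assumption (A2) holds for convex bodies, closures of bounded Lipschitz domains, and half-spaces. For compact $D$, assumption (A3) holds for regular grids, and almost surely for independent draws from a density bounded below on $D$.

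The covariance enters the result through the spectral tail $T(\Omega)=\int_{|\omega|>\Omega}S$, which satisfies $T(\Omega)\sim\mathrm{const}\cdot\Omega^{-2\nu}$ as $\Omega\to\infty$. The region enters through the following function, which depends on $D$ alone.

\begin{definition}[Recovery threshold]
For $z\in\C^p$, let
\[
\Theta(z)=\sup\{a\ge0:\ \text{some }u\in\cP\text{ has }u(z)=\phi(z)\text{ and }u\le-a\text{ on }D\}.
\]
For $\theta>0$, let
\[
J(\theta)=A\theta^{2\nu}\int_{\{y:\ \Theta(s^*+\ii y)>\theta\}}|y|^{-2\nu-p}\,dy,
\]
and define $\bar J(\theta)$ in the same way with $\ge$ in place of $>$.
\end{definition}

Only countably many level sets can have positive measure, so $J=\bar J$ outside a countable set. Informally, the data recover frequency $\omega$ at the target when $\Theta(s^*+\ii t\omega)<t\log n$, and the MSE is the spectral mass of the other frequencies.

\begin{theorem}[Global criterion]\label{thm:main}
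Suppose (A1)--(A3) hold, and fix $\eta\ge0$ and $s^*\in\R^p$. For a sequence of variances $t_n$, put $\theta_n=t_n\log n$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\theta_n\to\theta\in(0,\infty)$, then $\liminf(\log n)^{2\nu}M_n(t_n)\ge J(\theta)$. If also $\theta>\Theta(s^*)$, then $\limsup(\log n)^{2\nu}M_n(t_n)\le\bar J(\theta)<\infty$.

\item If $D$ is compact and $\theta_n\to\infty$, then
\[
M_n(t_n)\sim T\left(\sqrt{\frac{2\log n}{t_n\log(t_n\log n)}}\right).
\]

\item \textnormal{(Improving range.)} Let $D$ be compact, let $s^*\notin D$, and suppose $c(s^*-x)\ne0$ for some $x\in D$. Then $m_0=\operatorname{Var}\{f(s^*)\mid f(x),\,x\in D\}$ lies in $(0,1)$. Define
\[
\omega_0=T^{-1}(m_0),\qquad \delta_n=\frac{\log n}{\omega_0^2\log\log n}.
\]
For each $\varepsilon\in(0,1)$ and all large $n$,
\begin{align*}
M_n(t)&<M_n(0)\quad\text{whenever }\ \frac{\Theta(s^*)+\varepsilon}{\log n}\le t\le(1-\varepsilon)\delta_n,\\
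M_n(t)&>M_n(0)\quad\text{whenever }\ t\ge(1+\varepsilon)\delta_n .
\end{align*}

\item \textnormal{(Optimal variance.)} If $s^*\notin D$, then $J$ attains a minimum $J^*\in(0,\infty)$, and
\[
\inf_{t\ge0}M_n(t)\sim J^*(\log n)^{-2\nu}.
\]
If $M_n(t_n)\sim\inf_tM_n(t)$, then for large $n$ the numbers $\theta_n$ stay in a compact subset of $(0,\infty)$, and each of their limit points minimizes $J$.

\item If $s^*\in D$ and $0<\gamma<2/(2\nu+p)$, then for all large $n$ we have $M_n(t)>M_n(0)$ for every $t\ge n^{-\gamma}$.
\end{enumerate}
\end{theorem}

For compact $D$ and fixed $t>0$, part (b) shows that the MSE tends to zero at the exact rate $(\log\log n/\log n)^\nu$ at every target. The baseline $M_n(0)$ is polynomially small for $s^*\in D$ and bounded below otherwise (Lemmas~\ref{lem:avg} and~\ref{lem:crude}). Thus
\[
M_n(t)<M_n(0)\ \text{ for all large }n\quad\Longleftrightarrow\quad\dist(s^*,D)>0 .
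\]

\subsection{Proof of Theorem~\ref{thm:main}}

We use six lemmas, and write $t$ for $t_n$. The first shows that the smoothed process is known on $D$ almost at the parametric rate. It uses local polynomial reproduction, as in \citet{wendland}.

\begin{lemma}[Local averaging]\label{lem:avg}
If $\theta_n$ is bounded away from zero, then $\sup_Qu_n\le-(1-o(1))\theta_n$ for each cell $Q$. If $t=0$, then $\cN(F_x)^2\le n^{-2\nu/(2\nu+p)+o(1)}$ for each $x\in D$, and $M_n(0)\to m_0$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1/p)$ and an integer $r\ge1$. Choose interior points of $Q$ that are unisolvent for polynomials of degree less than $r$. Around them, choose disjoint balls in $Q$ so small that every selection of one point per ball is unisolvent, with Lagrange polynomials uniformly bounded on $Q$.

For $x\in Q$, the homothety with center $x$ and ratio $n^{-\gamma}$ maps these balls into $Q$. By (A3) and packing, each image contains at least $m=n^{1-p\gamma-o(1)}$ inputs. Form $m$ disjoint selections and average their Lagrange weights at $x$. The resulting $\bw$ has bounded $\ell^1$ norm and reproduces polynomials of degree less than $r$ at $x$. By Taylor's formula, uniformly in $x\in Q$,
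\[
|\bw|^2\le C/m,\qquad
\Bigl|e^{-\ii\omega\cdot x}-\sum_jw_je^{-\ii\omega\cdot s_j}\Bigr|\le C\min\{1,(n^{-\gamma}|\omega|)^r\}.
\]
For $t>0$ this gives $\cN(F_x)^2\le Cn^{-2\gamma r}t^{-r}+C/m$. As $1/t\le CL$, the first claim follows by taking $\gamma$ arbitrarily small and $r>1/(2\gamma)$.

For $t=0$ and $r>\nu$, we get $\cN(F_x)^2\le Cn^{-2\gamma\nu}+C/m$, and we take $\gamma=1/(2\nu+p)$. Hence $\limsup\cN(1)\le\|1-g\|$ for each $g$ in the span of $\{F_x:x\in D\}$. Since $M_n(0)\ge m_0$, the last claim follows.
\end{proof}

The next lemma carries such a bound from a cell into $\C^p$.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
There is a constant $C_0$, depending only on the shape of the cells, with the following property. Let $u\in\cP$ satisfy $u\le-a\le0$ on a cell $Q$. If $\rho>0$, $\dist(z,Q)\le\rho$ and $b\ge C_0\sqrt\rho$, then
\[
u(z)\le-a+\frac{C_0\sqrt\rho}{b}\,(a+C_0e^{2b}).
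\]
\end{lemma}

\begin{proof}
Let $\Psi$ be a real affine map taking $[-1,1]^p$ onto $Q$. With the cosine acting coordinatewise, put
\[
\mu(\beta)=\max_{\alpha\in\R^p}u\bigl(\Psi(\cos(\alpha+\ii\beta))\bigr).
\]
By the three-lines theorem, $\mu$ is convex. Also $\mu(0)\le-a$ and $\mu(\beta)\le C_0e^{2|\beta|_\infty}$. Write $z=\Psi(\cos(\alpha+\ii\beta))$. The identity $|\cos\zeta-1|+|\cos\zeta+1|=2\cosh(\operatorname{Im}\zeta)$ gives $\cosh\beta_k\le1+C\rho$, so $|\beta|_\infty\le C_0\sqrt\rho$. If $\beta\neq0$, use convexity between $0$ and $b\beta/|\beta|_\infty$. The case $\beta=0$ is immediate.
\end{proof}

\begin{lemma}[Properties of the threshold]\label{lem:theta}
The function $\Theta$ is finite and continuous, vanishes on $D$, and satisfies $\Theta\ge\phi$. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose $v_k\in\cP$, $z_k\to z$, $(v_k-\phi)(z_k)\to0$, and $\limsup_k\sup_Qv_k\le-a$ for each cell $Q$. Then $\Theta(z)\ge a$.
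\item If $\Theta>\theta\ge0$ on a compact set, then there are $v\in\cP$, $a>\theta$ and $r>0$ such that $v=\phi$ within distance $r$ of that set, and $v\le-a$ within distance $r$ of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Vanishing on $D$ follows from the definition. The affine function $\zeta\mapsto2y\cdot\operatorname{Im}\zeta-|y|^2$ shows that $\Theta(x+\ii y)\ge|y|^2$. Lemma~\ref{lem:prop} with $b=2C_0\sqrt\rho$ gives $\phi(z)\le-a/2+C$ for each admissible $a$, so $\Theta(z)<\infty$.

(i) We may assume $a>0$. The functions $V_k=(\sup_{j\ge k}v_j)^*\in\cP$ decrease, and $V_k(z)=\phi(z)$ by upper semicontinuity. Their limit $V$ therefore lies in $\cP$ and has $V(z)=\phi(z)$. Fix a cell $Q$ and $0<a'<a$. For large $j$, Lemma~\ref{lem:prop} with $b=1$ gives $v_j\le-a'+C\sqrt{\dist(\cdot,Q)}$ on a fixed neighborhood of $Q$. Thus $V\le-a'$ on $Q$, and so $V\le-a$ on $D$.

(ii) For $z_0$ in the compact set, take $u\in\cP$ with $u(z_0)=\phi(z_0)$ and $u\le-a_0<-\theta$ on $D$. Put
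\[
u^\zeta(z)=u(z-\zeta)+\phi(z)-\phi(z-\zeta).
\]
The added term is affine, so $u^\zeta\in\cP$, and $u^\zeta=\phi$ at $z_0+\zeta$. Hence $(\sup_{|\zeta|<r}u^\zeta)^*$ equals $\phi$ on a ball around $z_0$. By Lemma~\ref{lem:prop}, it is at most $-a_0+O(\sqrt r)$ within distance $r$ of $D$. Choose $r$ small, cover the compact set by finitely many such balls, and take the maximum of the corresponding functions.

Statements (i) and (ii) give upper and lower semicontinuity of $\Theta$, respectively.
\end{proof}

We now turn information about psh functions into bounds on the MSE. Call a sequence $\Omega=\Omega_n$ a \emph{frequency scale} if it converges in $(0,\infty]$, and $N=t\Omega^2$ satisfies $N\to\infty$ and $\Omega\le N^C$. Put $R=t\Omega$. Then $t^{\pm1}$, $R^{\pm1}$, $1/\lambda$ and $1/T(\Omega)$ are bounded by powers of $N$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. By (A1), the functions
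\[
S_n(\xi)=\Omega^pS(\Omega\xi)/T(\Omega)
\]
are at most $C|\xi|^{-2\nu-p}$. They converge locally uniformly on $\R^p\setminus\{0\}$ to a positive continuous function $S_\infty$ with $\int_{|\xi|>1}S_\infty=1$.

\begin{lemma}[Recovered frequencies]\label{lem:upper}
Let $\Omega$ be a frequency scale and $U\subset\R^p$ a bounded open set containing $0$. Suppose that, for some $\varepsilon>0$ and all large $n$, we have $u_n(\ii R\xi)\le R^2(|\xi|^2-\varepsilon)$ on $U$. Then $\limsup M_n(t)/T(\Omega)\le\int_{U^c}S_\infty$.
\end{lemma}

\begin{proof}
Define $g=(N/2\pi)^{p/2}\int_Ue^{-N|\xi|^2/2}F_{\ii R\xi}\,d\xi\in H$. As $R^2/t=N$, the hypothesis and \eqref{eq:un} give $\cN(g)\le CN^{p/2}e^{-\varepsilon N/2}$, which is negligible. Completing the square gives $g(\Omega\xi)=\mathbb P(\xi+Z/\sqrt N\in U)$. Therefore
\[
\frac{\|1-g\|^2}{T(\Omega)}=\int\mathbb P(\xi+Z/\sqrt N\notin U)^2S_n(\xi)\,d\xi .
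\]
A small ball around $0$ contributes a negligible amount. Dominated convergence on its complement bounds the upper limit by $\int_{U^c}S_\infty$. Finally, $\cN(1)\le\|1-g\|+\cN(g)$.
\end{proof}

The matching lower bound uses two classical results.
\begin{itemize}
\item The map $\cB$ is a bijection from $L^2(\R^p)$ onto the entire functions in $L^2(\C^p,e^{-\phi/t})$, and $\int|\cB G|^2e^{-\phi/t}=(2\pi)^p(\pi t)^{p/2}\int|G|^2$. This is the theorem of \citet{bargmann}, after rescaling and multiplication by $e^{z\cdot z/(4t)}$.
\item Let $W-\beta|z|^2$ be psh on $\C^p$ with $\beta>0$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form in $L^2(e^{-W})$. Then $\bar\partial h=g$ has a solution with $\int|h|^2e^{-W}\le(2/\beta)\int|g|^2e^{-W}$. See \citet[Lemma~4.4.1]{hormander}, and the proof of Theorem~4.4.2 there for nonsmooth weights.
\end{itemize}
We also fix a smooth even probability density $\kappa$ on $\R^p$, supported in $|x|<1/2$, with $\kappa(0)>0$.

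\begin{lemma}[Lost frequencies]\label{lem:lower}
Let $\Omega$ be a frequency scale and $U\subset\R^p\setminus\{0\}$ an open set. Suppose that for each compact $E\subset U$ there are $r,\varepsilon>0$ and, for all large $n$, functions $v_n\in\cP$ such that
\[
v_n=\phi\ \text{ within distance $rR$ of }\ii RE,\qquad
v_n\le-(1+\varepsilon)\theta_n\ \text{ within distance $r$ of }D .
\]
Then $\liminf M_n(t)/T(\Omega)\ge\int_US_\infty$.
\end{lemma}

\begin{proof}
Take a nonzero $\chi\in C_c^\infty(U)$ with $0\le\chi\le S_\infty$. Put $E=\operatorname{supp}\chi$ and $G_0(\omega)=\chi(\omega/\Omega)$. We modify $G_0$ slightly so that its transform is very small on $D$, and then apply \eqref{eq:dual}.

\emph{Step 1: localization.} With $g_y(\xi)=\chi(\xi)e^{-N|\xi-y|^2/2}$, a change of variables gives
\[
\cB G_0(Rz)\,e^{-\phi(Rz)/(2t)}=\Omega^p\,\hat g_y(Nx).
\]
By Plancherel's theorem in $x$, the squared modulus has exponentially small integral over $\{\dist(y,E)\ge r/4\}$. The same theorem gives, for each $k$,
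\[
\iint|Nx|^{2k}|\hat g_y(Nx)|^2\,dx\,dy\le C\iint|\nabla_\xi^kg_y|^2\,d\xi\,dy=O(N^k).
\]
So the integral over $\{|x|\ge r/4\}$ is negligible too. Hence $|\cB G_0|^2e^{-\phi/t}$ has negligible integral over the points at distance at least $rR/2$ from $\ii RE$.

\emph{Step 2: correction to an entire function.} Let $0\le\psi\le1$ be smooth, equal to $1$ within distance $rR/2$ of $\ii RE$, supported within distance $rR$ of it, and such that $|\nabla\psi|\le C/R$. Put
\[
W=\frac{v_n+\varepsilon\phi}{(1+\varepsilon)t}.
\]
H\"ormander's theorem applies with $\beta=\varepsilon/\{2(1+\varepsilon)t\}$, and $W=\phi/t$ on the support of $\psi$. By Step 1, the equation $\bar\partial h=\cB G_0\,\bar\partial\psi$ has a solution with $\int|h|^2e^{-W}$ negligible. The function $\psi\cB G_0-h$ is entire. Since $W\le\phi/t$, its distance from $\cB G_0$ in $L^2(e^{-\phi/t})$ is negligible. By Bargmann's theorem, it equals $\cB G_1$ for some $G_1$ with $\int|G_1-G_0|^2$ negligible.

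\emph{Step 3: smallness near $D$.} Let $\rho=N^{-k_0}$, with $k_0>0$ fixed so large that $\rho^2\le t$ and $\rho\Omega\to0$. Within distance $\rho$ of $D$ we have $v_n<0\le\phi$, so $\psi=0$ and $\cB G_1=-h$ there. On the same set, $W\le1-L$. The mean value inequality on balls of radius $\rho/2$ gives
\[
n|\cB G_1(x)|^2\le C\rho^{-2p}\int|h|^2e^{-W}\qquad\text{if }\dist(x,D)\le\rho/2 .
\]
The right side is negligible.

\emph{Step 4: the test function.} Put $G(\omega)=G_1(\omega)\hat\kappa(\rho\omega)$. Then $\cB G(s_j)=\int\cB G_1(s_j+\rho x)\kappa(x)\,dx$, so $\lambda^{-1}\sum_j|\cB G(s_j)|^2$ is negligible. By (A1), $|\hat\kappa(\rho\omega)|^2/S(\omega)\le C\rho^{-2\nu-p}$. Hence $G-G_0\hat\kappa(\rho\,\cdot)$ is negligible in $L^2(1/S)$, and therefore in $L^1$. Also $\hat\kappa(\rho\omega)\to1$ uniformly on the support of $G_0$. Thus
\[
\int G\sim\Omega^p\int\chi,\qquad \int\frac{|G|^2}S\sim\frac{\Omega^{2p}}{T(\Omega)}\int\frac{\chi^2}{S_\infty}.
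\]
Since $\chi^2/S_\infty\le\chi$, inequality \eqref{eq:dual} gives $\liminf M_n(t)/T(\Omega)\ge\int\chi$. Now take the supremum over $\chi$.
\end{proof}

Two simpler bounds handle the extreme variances.

\begin{lemma}[Extreme variances]\label{lem:crude}
The following hold for all large $n$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For fixed $\gamma>0$ and every $t\ge n^{-\gamma}$, we have $M_n(t)\ge\frac14T(C\sqrt{L/t})$.
\item If $d=\dist(s^*,D)>0$, then $M_n(t)\ge1/C$ for $0\le t\le d^2/(16L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The optimal weights satisfy $\lambda|\bw|^2\le1$, so $|\sum_jw_jF_{s_j}(\omega)|\le\sqrt{n/\lambda}\,e^{-t|\omega|^2/2}$. This is at most $1/2$ for $|\omega|>C\sqrt{L/t}$.

(ii) Use \eqref{eq:dual} with $G(\omega)=\hat\kappa(\omega d)$. Then $\int G>0$ and $\cB G(x)=(2\pi/d)^p\,\mathbb E\,\kappa((x+\sqrt tZ)/d)$. On $D$ this vanishes if $t=0$. For $t>0$ it is at most $C\,\mathbb P(\sqrt t|Z|\ge d/2)\le Ce^{-d^2/(16t)}$. Since $n\le e^{d^2/(16t)}$, the term $\lambda^{-1}\sum_j|\cB G(s_j)|^2$ is bounded.
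\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\Omega=1/t$, so that $R=1$ and $N=1/t$. Then
\[
L^{2\nu}T(\Omega)S_\infty(\xi)\to A\theta^{2\nu}|\xi|^{-2\nu-p}.
\]
Lemma~\ref{lem:theta}(ii) verifies the hypothesis of Lemma~\ref{lem:lower} for $U=\{\xi\ne0:\Theta(\ii\xi)>\theta\}$. This gives the lower bound.

If $\theta>\Theta(0)$, the set $O=\{\xi:\Theta(\ii\xi)<\theta\}$ is open and bounded and contains $0$. Let $U\ni0$ be open with closure in $O$. If the hypothesis of Lemma~\ref{lem:upper} failed, a subsequence would have $(u_n-\phi)(\ii\xi_n)\to0$ with $\xi_n\to\xi\in O$. Lemmas~\ref{lem:avg} and~\ref{lem:theta}(i) would then give $\Theta(\ii\xi)\ge\theta$, a contradiction. So Lemma~\ref{lem:upper} applies, and we let $U$ increase to $O$.

(b) Put $R^2=2\theta_n/\log\theta_n$ and $\Omega=R/t$. Then $R\to\infty$, $\theta_n\sim R^2\log R$, and the claim is $M_n(t)\sim T(\Omega)$. By passing to subsequences, we may assume that $\Omega$ converges in $[0,\infty]$.

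Suppose first that the limit is not zero. Then $t\le CL$, so $N=2L/\log\theta_n\ge L/(C\log L)$. Also $\Omega^2=N/t\le NL$. Thus $\Omega$ is a frequency scale.

For the upper bound, apply Lemmas~\ref{lem:avg} and~\ref{lem:prop} to one cell, with $b=\log R$. They give $u_n\le-(1-o(1))R^2\log R$ on the unit ball of $\C^p$. The function $u_n-\phi+|z|^2/2$ is psh, so its maximum $\mu(r)$ over $|z|\le r$ is convex in $\log r$. We have $\mu(1)\le-(1-o(1))R^2\log R$ and $\mu(R)\le R^2/2$. Hence
\[
\mu(\rho R)\le R^2\{\tfrac12+\log\rho+o(1)\}\qquad\text{uniformly for }\tfrac12\le\rho\le1 .
\]
It follows that, uniformly for $|\xi|\le1$,
\[
R^{-2}u_n(\ii R\xi)-|\xi|^2\le\tfrac12+\log\max(|\xi|,\tfrac12)-\tfrac12|\xi|^2+o(1).
\]
Apart from the $o(1)$ term, the right side is continuous and negative for $|\xi|<1$. Lemma~\ref{lem:upper}, applied to centered balls with radius increasing to $1$, gives $\limsup M_n(t)/T(\Omega)\le1$.

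For the lower bound, fix $a>1$. Set $v_n=\phi$ for $|z|\ge aR$, and
\[
v_n(z)=\phi(z)-\frac{|z|^2}2+a^2R^2\Bigl(\frac12+\log\frac{|z|}{aR}\Bigr)\qquad\text{for }|z|<aR .
\]
Here $|z|^2/2$, a convex function of $\log|z|$, has been replaced by its tangent on $|z|<aR$. So $v_n\in\cP$. On any fixed bounded set, $v_n\le-(a^2-o(1))R^2\log R$. Since $a>1$ is arbitrary, Lemma~\ref{lem:lower} applies with $U=\{|\xi|>1\}$ and gives $\liminf M_n(t)/T(\Omega)\ge1$.

Now suppose $\Omega\to0$. Then $t\to\infty$, so each constant $\omega>0$ is a frequency scale, and its radius $t\omega$ eventually exceeds $R$. The preceding paragraph with $t\omega$ in place of $R$ gives $\liminf M_n(t)\ge T(\omega)$. Letting $\omega\downarrow0$ shows that $M_n(t)\to1$, and $T(\Omega)\to1$ as well.

(c) Lemmas~\ref{lem:avg} and~\ref{lem:crude}(ii) give $M_n(0)\to m_0>0$. The assumption on $c$ gives $m_0<1$. It suffices to treat sequences $t_n$ in either range for which $\theta_n$ converges in $(0,\infty]$. A finite limit can occur only in the first range, and then $M_n(t_n)\to0$ by (a). Otherwise (b) applies. The argument of $T$ in (b) decreases in $t$, and at $t=(1\pm\varepsilon)\delta_n$ it tends to $\omega_0/\sqrt{1\pm\varepsilon}$. Since $T$ is continuous and strictly decreasing, both inequalities follow.

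(d) Let $J^*=\inf J$. By Lemma~\ref{lem:theta}, $J$ is positive, infinite for $\theta<\Theta(0)$, and finite for $\theta>\Theta(0)$. By monotone convergence, $\bar J(\theta')\to J(\theta)$ as $\theta'\downarrow\theta$. Part (a) therefore gives $\limsup L^{2\nu}\inf_tM_n(t)\le J^*<\infty$.

Take any $t_n$ with $M_n(t_n)\le\inf_tM_n(t)+o(L^{-2\nu})$. By Lemma~\ref{lem:crude}, $L^{2\nu}M_n(t_n)$ would diverge along any subsequence with $\theta_n\to0$ or $\theta_n\to\infty$, so there is no such subsequence. Along a subsequence with $\theta_n\to\theta$, part (a) gives
\[
J^*\le J(\theta)\le\liminf L^{2\nu}M_n(t_n)\le\limsup L^{2\nu}M_n(t_n)\le J^*.
\]
This proves all the claims in (d).

(e) Lemma~\ref{lem:crude}(i) gives $M_n(t)\ge(Ln^\gamma)^{-\nu}/C$, while Lemma~\ref{lem:avg} gives $M_n(0)\le n^{-2\nu/(2\nu+p)+o(1)}$.
\end{proof}

\section{Covariance-specific conditions for MSE improvement}\label{sec:specific}

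For particular covariances, the improving range can be extended toward zero. As in \citet{rt}, the suffix GE indicates Gaussian input error.

\subsection{Mat\'ern-GE model}

Let $S(\omega)\propto(\ell^{-2}+|\omega|^2)^{-\nu-p/2}$. We use the following anti-locality theorem \citep{sg,murata}. If $\beta$ is not an integer, $g\in L^2(\R^p)$, and both $g$ and $(\ell^{-2}-\Delta)^\beta g$ vanish on a nonempty open set, then $g=0$.

\begin{proposition}\label{prop:matern}
For the Mat\'ern covariance with any $\nu>0$ and $p\ge1$, the lower endpoint in Theorem~\ref{thm:main}(c) can be replaced by $\varepsilon/\log n$.
\end{proposition}

\begin{proof}
It suffices to show that $\limsup M_n(t_n)<m_0$ when $\theta_n\to\theta\in(0,\infty)$. The set $D'=\{x\in\R^p:\Theta(x)<\theta\}$ is an open neighborhood of $D$. By Theorem~\ref{thm:main}(a), the KALE MSE tends to zero at each target in $D'$. Hence $\limsup M_n(t_n)\le\operatorname{Var}\{f(0)\mid f(x),\,x\in D'\}$. This is less than $m_0$ unless
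\[
e(x)=\operatorname{Cov}\{f(0),f(x)\mid f(s),\,s\in D\}
\]
vanishes on $D'$. Suppose that it does.

We have $e(x)=\int e^{\ii\omega\cdot x}g(\omega)S(\omega)\,d\omega$, where $g$ is a limit in $H$ of linear combinations of $e^{-\ii\omega\cdot s}$, $s\in D\cup\{0\}$. Convergence in $H$ implies convergence as tempered distributions. So $e\in L^2$, and $Pe$ is supported in $D\cup\{0\}$, where $P=(\ell^{-2}-\Delta)^{\nu+p/2}$.

The open segment from $0$ to a nearest point of $D$ avoids $D\cup\{0\}$ and meets $D'$. Thus $e=Pe=0$ near one of its points. If $\nu+p/2$ is not an integer, anti-locality gives $e=0$. If it is an integer, $P$ is an elliptic differential operator, so $e$ is real analytic near the segment and vanishes along it. Both cases contradict $e(0)=m_0>0$.
\end{proof}

\subsection{Exp-GE model}

Let $p=1$ and $c(h)=e^{-|h|/\ell}$. \citet{rt} proved that $\Lambda>0$ for distinct inputs and an unobserved target. The next result makes their interval $(0,\delta)$ explicit and independent of $n$, $\eta$ and the spacing of the inputs. It does not use (A2) or (A3).

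\begin{proposition}[Every finite design]\label{prop:exp}
Choose units with $\ell=1$. Suppose that $\eta>0$ or the inputs are distinct, and that $|s_j-s^*|\ge d>0$ for all $j$. Then $M_n(t)<M_n(0)$ for every $t>0$ such that
\begin{equation}\label{eq:expcond}
\min(t,1)\exp\Bigl(\frac{d^2}{2t}-d\Bigr)>36\qquad\text{or}\qquad c_t(d)>\sqrt2\,c(d).
\end{equation}
\end{proposition}

The first condition holds for all sufficiently small $t$. The second should be compared with $c_t(d)>c(d)$, which is necessary for a single observation at distance $d$.

\begin{proof}
Let $\ba=\mathbf K(0)^{-1}\mathbf k(0)$ and $V=1-M_n(0)=\ba^\top\mathbf k(0)=\ba^\top\mathbf K(0)\ba>0$. We first check that all $\alpha_j\ge0$. The function $e(x)=c(x)-\sum_j\alpha_jc(x-s_j)$ vanishes at infinity and satisfies $e(s_j)=\eta\alpha_j$. In terms of Dirac masses,
\[
e''=e-2\delta_0+2\sum_j\alpha_j\delta_{s_j}.
\]
For $\eta>0$, it is therefore strictly concave wherever it is negative, and so it has no negative minimum. This gives $\alpha_j\ge0$. The case $\eta=0$ follows by continuity.

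Let $\varphi_u$ be the $N(0,u)$ density and $b_t(x)=\int_0^te^{-u/2}\varphi_u(x)\,du$. Since $b_\infty=c$, we have $e^{-t/2}c_t=c-b_t$. Taking $\bw=e^{-t/2}\ba$ in \eqref{eq:mse} gives
\begin{equation}\label{eq:gain}
M_n(0)-M_n(t)\ge(1+\eta)(1-e^{-t})|\ba|^2+\sum_{j\ne k}\alpha_j\alpha_kb_{2t}(s_j-s_k)-2\sum_j\alpha_jb_t(s_j).
\end{equation}
Put $\bar t=\min(t,1)$. The ratio $c_t(x)/c(x)=\mathbb E\,e^{x-|x+\sqrt tZ|}$ is nondecreasing in $x\ge0$, so $b_t/c$ is nonincreasing. Also $b_t(d)\le e^{-d^2/(2t)}b_t(0)$ and $b_t(0)=\mathbb P(Z^2\le t)\le\bar t^{1/2}$. Hence
\[
2\sum_j\alpha_jb_t(s_j)\le2e^db_t(d)V\le2\bar t^{1/2}e^{d-d^2/(2t)}V .
\]

Split $\R$ into intervals of length $a=\bar t^{1/2}/3$, and let $P_k$ be the sum of the $\alpha_j$ with $s_j$ in the $k$th interval. For $|x|\le a$,
\[
b_{2t}(x)\ge b_{2t}(0)-\{c(0)-c(x)\}\ge\operatorname{erf}(\sqrt t)-a\ge(0.84-\tfrac13)\bar t^{1/2}\ge\bar t/2 .
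\]
Also $1-e^{-t}\ge\bar t/2$. So the first two terms on the right of \eqref{eq:gain} sum to at least $(\bar t/2)(\eta|\ba|^2+\sum_kP_k^2)$. On the other hand,
\[
V\le\eta|\ba|^2+\sum_{k,l}P_kP_le^{-a(|k-l|-1)_+}\le\eta|\ba|^2+\Bigl(3+\frac2a\Bigr)\sum_kP_k^2
\le9\bar t^{-1/2}\Bigl(\eta|\ba|^2+\sum_kP_k^2\Bigr).
\]
Therefore $M_n(0)-M_n(t)\ge V\{\bar t^{3/2}/18-2\bar t^{1/2}e^{d-d^2/(2t)}\}$. This is positive under the first condition in \eqref{eq:expcond}.

For the second condition, monotonicity of $c_t/c$ gives $\ba^\top\mathbf k(t)\ge Vc_t(d)/c(d)$. Also $\mathbf K(t)\preceq\mathbf K(0)+\mathbf I_n$ and $|\ba|^2\le V$, so $\ba^\top\mathbf K(t)\ba\le2V$. The best multiple of $\ba$ in \eqref{eq:mse} then gives $1-M_n(t)\ge Vc_t(d)^2/\{2c(d)^2\}>V$.
\end{proof}

\section{Example: Densely sampled time series}

We first combine the preceding results to identify the largest $\delta$ for which the conclusion of \citet{rt} holds.

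\begin{corollary}[Improving range for forecasting]\label{cor:range}
In the Exp-GE model, let the inputs be $n$ equally spaced points spanning a fixed interval. Let the target lie at distance $d>0$ from the interval, and fix $\eta\ge0$. Put
\[
\delta_n=\ell^2\cot^2\Bigl(\frac\pi2e^{-2d/\ell}\Bigr)\frac{\log n}{\log\log n}.
\]
For each $\varepsilon\in(0,1)$ and all large $n$,
\[
\bigl(0,(1-\varepsilon)\delta_n\bigr]\subset\{t:M_n(t)<M_n(0)\}\subset\bigl(0,(1+\varepsilon)\delta_n\bigr).
\]
\end{corollary}

\begin{proof}
The Markov property gives $m_0=1-e^{-2d/\ell}$, and $T(\Omega)=1-(2/\pi)\arctan(\ell\Omega)$. Proposition~\ref{prop:exp} covers a fixed interval starting at zero, and Theorem~\ref{thm:main}(c) covers the rest.
\end{proof}

For an unobserved target inside the interval, $\Lambda$ is also positive. However, Theorem~\ref{thm:main}(e) shows that the improving range then ends before $n^{-1+o(1)}$. The sign of $\Lambda$ does not distinguish these two situations.

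When the record is long, the obstacle problem can be solved in closed form. Put
\[
X(v)=\frac2\pi(1-v\artanh v),\qquad |v|<1 .
\]
The function $vX(v)$ is strictly concave on $(0,1)$. Its maximizer $v^*\approx0.5265$ solves
\[
2v\artanh v+\frac{v^2}{1-v^2}=1.
\]

\begin{corollary}[Optimal variance for forecasting]\label{cor:opt}
Let $p=1$, suppose (A1) holds, and fix $\eta\ge0$. Let $s_j=-(j-1)k_n$, where $nk_n\to\infty$ and $nk_n=n^{o(1)}$, and let $s^*=d>0$. If $v>0$, $X(v)>0$ and $t_n\log n\to d^2/X(v)^2$, then
\[
M_n(t_n)\sim T\Bigl(\frac{vX(v)\log n}d\Bigr).
\]
Moreover, $M_n(t_n)\sim\inf_tM_n(t)$ if and only if
\[
t_n\sim\frac{\theta^*d^2}{\log n},\qquad \theta^*=X(v^*)^{-2}\approx5.156 .
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:halfline}.
\end{proof}

To leading order, the optimal variance depends on neither the covariance nor the observation noise. Table~\ref{tab} shows how the highest recovered frequency varies with the variance. For the exponential covariance, the minimal MSE is asymptotic to approximately $2.745\,d/(\ell\log n)$, whereas exact inputs give the limit $1-e^{-2d/\ell}$.

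\begin{table}[ht]
\centering
\caption{Scaled variance and scaled frequency cutoff in Corollary~\ref{cor:opt}, rounded.}\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
$v$ & 0.1 & 0.3 & $v^*$ & 0.7 & 0.8\\
\midrule
Variance $\times\,(\log n)/d^2$ & 2.52 & 3.00 & 5.16 & 16.0 & 168\\
Cutoff $\times\,d/\log n$ & 0.063 & 0.173 & 0.232 & 0.175 & 0.062\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

We determined the upper end of the improving range and the optimal input-error variance for KALE with dense designs. For targets outside the sampled region, the gain is much larger than a first-order expansion suggests: the MSE tends to zero, while with exact inputs it stays bounded below.

Theorem~\ref{thm:main} is asymptotic in $n$. Its rates are logarithmic, so the limits may be poor approximations at moderate sample sizes. Assumption (A1) excludes the squared-exponential covariance. For exterior targets and variances of smaller order than $1/\log n$, we settled the comparison with exact inputs only in the Exp-GE model. In the other cases, the criterion of \citet{rt} remains the guide near zero. All results concern linear prediction with known parameters. The corresponding questions for the conditional mean and for estimated parameters remain open.

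\appendix

\section{Proof of Corollary~\ref{cor:opt}}\label{app:halfline}

Assumptions (A2) and (A3) hold with $D=(-\infty,0]$ and unit intervals as cells. Define
\[
\cF=\{x+\ii y:\ |y|<1,\ x<X(y)\},\qquad \cF^+=\cF\cap\{y>0\}.
\]
The set $\cF$ is open and convex and contains $D$. We show that $\sqrt\Theta$ is its Minkowski gauge, using the classical hodograph method for free boundaries.

\emph{A conformal map.} On the quadrant $\operatorname{Re}q>0$, $\operatorname{Im}q<0$, put
\[
\mathcal Z(q)=\frac2\pi\int_0^1\frac{s^2}{q^2+s^2}\,ds=\frac2\pi\Bigl(1-q\arctan\frac1q\Bigr).
\]
This function has positive imaginary part. It extends continuously to the closed quadrant as a map into the Riemann sphere, with $\mathcal Z(-\ii)=\infty$. Its boundary values are as follows.
\begin{itemize}
\item As $q$ increases from $0$ to $\infty$, $\mathcal Z(q)$ decreases from $2/\pi$ to $0$.
\item As $v$ decreases from $\infty$ to $1$, $\mathcal Z(-\ii v)$ decreases from $0$ to $-\infty$.
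\item For $0\le v<1$, we have $\mathcal Z(-\ii v)=X(v)+\ii v$.
\end{itemize}
Thus the boundary of $\cF^+$ is traversed exactly once. The argument principle, applied to the bounded function $1/(\mathcal Z+\ii)$, shows that $\mathcal Z$ maps the quadrant conformally onto $\cF^+$. Its inverse $q(z)$ is continuous at every finite boundary point except $0$, where $|q(z)|=O(|z|^{-1/2})$.

\emph{The extremal function.} Define a harmonic function $u$ on $\cF^+$, continuous up to the boundary, by $u_x-\ii u_y=2q(z)$ and $u(0)=-1$. Then $u_x>0$ and $u_y>0$ in $\cF^+$. On the negative axis $u_x=0$, so $u=-1$ there. On $(0,2/\pi)$ we have $u_x>0$ and $u_y=0$. At the tip,
\[
u(2/\pi)=-1+2\int_0^\infty\mathcal Z(q)\,dq=-1+2\int_0^1s\,ds=0 .
\]
On the curved boundary, $\nabla u=(0,2y)=\nabla\phi$, so $u=\phi$ there.

Extend $u$ evenly in $y$, and by $\phi$ outside $\cF$. The result is continuous. Off $D$, it is $C^1$ with $\Delta u=2\cdot\mathbf 1_{\cF^c}\ge0$. On $D$ it takes its global minimum $-1$, so the sub-mean inequality holds there too. Thus $u$ is subharmonic. Monotonicity along horizontal lines gives $u<\phi$ in $\cF$. Hence $u\in\cP$, and $u=\phi$ exactly on $\cF^c$.

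Now let $\tilde u\in\cP$ satisfy $\tilde u\le-1$ on $D$. Then $\tilde u-u$ is subharmonic and bounded above on $\cF\setminus D$, and it is nonpositive at all finite boundary points. The Phragm\'en--Lindel\"of principle gives $\tilde u\le u<\phi$ on $\cF$. So the value $a=1$ is admissible in the definition of $\Theta(z)$ exactly when $z\notin\cF$. By the scaling $u\mapsto au(\cdot/\sqrt a)$, a value $a>0$ is admissible exactly when $z\notin\sqrt a\,\cF$. This identifies $\sqrt\Theta$ with the gauge of $\cF$.

\emph{Conclusion.} We have $\Theta(d)=\pi^2d^2/4$, and $J(\theta)=\infty$ for $\theta\le\Theta(d)$. Each larger $\theta$ equals $d^2/X(v)^2$ for a unique $v>0$ with $X(v)>0$. Then $\Theta(d+\ii y)-\theta$ has the sign of $|y|-v\sqrt\theta$. Therefore
\[
J(\theta)=\bar J(\theta)=\frac A\nu\Bigl(\frac{\sqrt\theta}{v}\Bigr)^{2\nu}=\frac A\nu\Bigl(\frac d{vX(v)}\Bigr)^{2\nu},
\]
and the unique minimum is at $v=v^*$. Since $T(\Omega)\sim(A/\nu)\Omega^{-2\nu}$ for $p=1$, the corollary follows from Theorem~\ref{thm:main}(a) and (d). \qed

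\end{document}
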